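# Sharp limits for marginal structure discovery and variable selection without sparsity

Claude

*Autonomous unpublished manuscript*

## Introduction

This work asks how much of a high-dimensional regression can be read from the $p$ scatterplots of the response against each covariate, when the covariates are dependent and the model is not sparse. We consider two tasks, indexed by $k$. *Variable selection* ($k=1$) separates the relevant covariates from the irrelevant ones. *Structure discovery* ($k=2$) separates the nonlinear effects from those that are linear or absent.

The question comes from the thesis of Milito (2019), which screens covariates through the derivative of $f_j(x)=E(Y|X_j=x)$. Its Chapter 5 proposes to declare $X_j$ linear when $f_j'$ is constant. With dependent covariates no criterion based on $f_j$ can work, because $f_j$ inherits curvature from the other effects. It remains to understand whether the scatterplot contains the information in some other form.

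The answer depends on two exponents. The first, $\nu$, measures the roughness of the design and equals 2 for Gaussian designs. The second, $\gamma$, measures the tails of the response and equals 2 in the sub-Gaussian case. For covariates that enter additively, we prove that task $k$ can be solved from the scatterplots, uniformly over the corresponding class of models, if and only if
$$k\gamma>\nu\qquad\text{and}\qquad \log p=o(n).$$
The smallest detectable effect is then of exact order
$$\{\log(n/\log p)\}^{1/\gamma-k/\nu}.$$
An explicit procedure attains this order with no sparsity and no knowledge of the dependence among the covariates. When $p\gg n^2$ and $\log p\le n^{1-c}$, no procedure does better, even if it uses all the covariates jointly.

In particular, structure discovery is the easier task. With a Gaussian design and a sub-Gaussian response it is possible, while variable selection is not.

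Chapter 1 reviews earlier work and Chapter 2 introduces the procedure. Chapter 3 contains the theorems and their proofs. Chapter 4 gives examples and Chapter 5 concludes.

# Chapter 1. Structure discovery problems

## 1.1 Screening

Fan and Lv (2008) introduced marginal screening for linear models, and Fan et al. (2011) extended it to additive models. Chang et al. (2016) tested $f_j\equiv0$ by a local empirical likelihood, and Milito (2019) replaced $f_j$ by $f_j'$. In the last two works, exact selection requires the marginal signal of each irrelevant covariate to be negligible. With a normal response and a fixed signal, they obtain it for $\log p=o(n^{1/3})$ and $\log p=o(n^{1/6})$, respectively. Kazemitabar et al. (2019) showed that marginal regression needs incoherence conditions even in the linear model.

## 1.2 Structure discovery

Zhang et al. (2011) and Huang et al. (2012) separated linear from nonlinear components by penalization, with $p$ fixed. Lian et al. (2014) allowed $p$ to grow exponentially, and Cheng et al. (2014) applied a penalized fit after screening. Scheidegger et al. (2023) estimated additive components in the presence of hidden factors. All these high-dimensional results require sparsity. Candès et al. (2018) avoid sparsity in variable selection, but need the law of the covariates.

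## 1.3 Related ideas

Reiersøl (1950) showed that normality prevents the identification of a slope under measurement error. Janzing et al. (2009) and Schennach and Hu (2013) used nonlinearity to learn about a latent variable from one bivariate law. The principle that a confounded association is smoother than a direct effect appears, in other settings, in Caetano (2015) and Guan et al. (2023).

Logarithmic rates are familiar from deconvolution (Fan, 1991), where Gassiat et al. (2022) also exploit entire characteristic functions. Hiding a signal in a random direction is a standard device for lower bounds; see Verzelen (2012) and, for a slope in a dense linear model, Bradic et al. (2022). We know of no published result giving the threshold $k\gamma=\nu$ or the rates above.

# Chapter 2. Screening by the marginal characteristic function

## 2.1 Introduction of the method

We observe $n$ independent copies $(\boldsymbol X_i,Y_i)$ of $(\boldsymbol X,Y)\in\mathbb R^p\times\mathbb R$, with $p\ge2$. Write $\boldsymbol X_{-j}$ for the covariates other than $X_j$. We say that $X_j$ enters additively if
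$$Y=m_j(X_j)+R_j,\qquad R_j\text{ independent of }X_j\text{ given }\boldsymbol X_{-j}.\tag{2.1}$$
The remainder $R_j$ contains the error and an arbitrary function of all the other covariates. An irrelevant covariate satisfies (2.1) with $m_j=0$.

The marginal regression does not determine the type of $m_j$. If $X_1,X_2$ are jointly standard normal with correlation $0<\rho<1$, the models
$$Y=\cos X_2+\varepsilon\qquad\text{and}\qquad Y=e^{-(1-\rho^2)/2}\cos(\rho X_1)+\varepsilon$$
have the same $f_1$. Yet $X_1$ is irrelevant in the first and nonlinear in the second.

We use the characteristic function instead. By (2.1), for all real $\omega,t$,
$$\big|Ee^{i\omega X_j+itR_j}\big|\le E\big|E(e^{i\omega X_j}|\boldsymbol X_{-j})\big|.\tag{2.2}$$
The right side depends only on the design, and for a smooth design it is negligible at high frequencies $\omega$. We therefore check whether some residual $Y-\beta X_j$ shares this property of $R_j$.

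## 2.2 The proposed procedure

Let $a>1$ and $K\ge4$ be the constants of the assumptions in Chapter 3. Put
$$N=\frac n{\log p},\qquad \epsilon=N^{-1/4},\qquad L=\log\frac1\epsilon,\qquad \Omega=K(L+\log K)^{1/a},$$
$$\mathcal D=\{(\omega,t):\ \Omega\le|\omega|\le2\epsilon^{-1/3},\ 0\le t\le L\}.$$
Let $\mathcal G$ be a grid of mesh $\epsilon^2$ in $\mathcal D$. Let $\mathcal B_1=\{0\}$ and $\mathcal B_2=\epsilon^2\mathbb Z\cap[-K,K]$. For each covariate we compute
$$S_{j,k}=\min_{\beta\in\mathcal B_k}\ \max_{(\omega,t)\in\mathcal G}\Big|\frac1n\sum_{l=1}^n\exp\{i\omega X_{lj}+it(Y_l-\beta X_{lj})\}\Big|,$$
and we select
$$\widehat M_k=\{1\le j\le p:\ S_{j,k}>3\epsilon\}.$$
The cost is $O(n^3p)$. The procedure is a *marginal rule*: it decides on each $j$ by applying one and the same function to $\{(X_{ij},Y_i)\}_{i=1}^n$.

# Chapter 3. Theoretical results

Fix $a>1$, $\gamma>1$ and $K\ge4$, and put $\nu=a/(a-1)$. We call the covariate $j$ *regular* if it satisfies the following conditions.

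**(A1)** Equation (2.1) holds with $m_j\in C^2(\mathbb R)$, $m_j(0)=0$, $|m_j'(0)|\le K$ and $\|m_j''\|_\infty\le K$.

**(A2)** $EX_j^2\le K$, and $E|E(e^{i\omega X_j}|\boldsymbol X_{-j})|\le K\exp(-|\omega/K|^a)$ for all real $\omega$.

**(A3)** $E\exp(|R_j/K|^\gamma)\le K$.

Condition (A1) restricts only the way in which $X_j$ enters the model. Condition (A2) holds with $a=\nu=2$ for Gaussian designs whose conditional variances $\mathrm{Var}(X_j|\boldsymbol X_{-j})$ are bounded below, and for mixtures of such designs. It needs no upper bound on the eigenvalues of the covariance matrix. It makes the conditional density of $X_j$ analytic, so that $m_j$ is uniquely defined. Condition (A3) is a usual tail condition, and the procedure does not need to know $\gamma$.

Let $M_k$ be the set of regular $j$ for which $m_j$ is not a polynomial of degree less than $k$. We measure the signal by
$$d_k(m)=\inf_{\deg P<k}\ \sup_{|x|\le K}|m(x)-P(x)|.$$
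The positive constants $c,C$ depend only on $a,\gamma,K$ and may change from line to line. We write $\hat u(\omega)=\int e^{i\omega x}u(x)dx$. We fix an even Schwartz function $\kappa$ with $0\le\hat\kappa\le1$, $\hat\kappa=1$ on $[-1,1]$ and $\hat\kappa=0$ outside $[-2,2]$, and put $\kappa_B(x)=B\kappa(Bx)$.

## Selection property of the procedure

We first collect three classical facts.

**Lemma 1.** *Let $f$ be entire, $|x_0|\le s$, $f(x_0)\ne0$ and $A\ge1$. Suppose that $|f(z)|\le e^A|f(x_0)|$ for $|z-x_0|\le20s$. Then, with an absolute constant $C$:*

1. *$f$ has at most $CA$ zeros in $|z-x_0|\le4s$;*
2. *the area integral of $|f'/f|$ over $|z|\le s$ is at most $CAs$;*
3. *for $0<\eta\le1/100$, we have $|f(z)|\ge\eta^{CA}|f(x_0)|$ on $|z|\le2s$, outside finitely many open discs whose diameters sum to at most $\eta s$.*

*Proof.* Part 1 follows from Jensen's formula. By Titchmarsh (1986, §3.9, Lemma α), on $|z-x_0|\le2s$ we have $f'/f=\sum(z-\zeta)^{-1}+O(A/s)$, where $\zeta$ runs over the zeros in part 1. Integration gives part 2. Part 3 is the minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11) on the disc $|z-x_0|\le3s$. □

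Fix a regular covariate and drop the index $j$. Let $\Delta(x)=m(x)-\beta x$ with $|\beta|\le K$. In Lemmas 2–4 and Proposition 1 we suppose that $L$ exceeds a large constant and that
$$\big|Ee^{i\omega X+it\{\Delta(X)+R\}}\big|\le5\epsilon\quad\text{on }\mathcal D.\tag{3.1}$$
Our aim is to deduce that $d_k(\Delta)$ is small.

Let $g$ be the density of $X$, and put
$$g_t(x)=g(x)E(e^{itR}|X=x),\qquad u_t=e^{it\Delta}g_t.$$
By (2.2) and (A2), $|\hat g_t(\omega)|\le K\exp(-|\omega/K|^a)$, which is at most $\epsilon$ for $|\omega|\ge\Omega$. Hence $g_t$ has a smooth version, with $|g_t|\le g$ and $|g_t|+|g_t'|+|g_t''|\le C$. Condition (3.1) says that $|\hat u_t(\omega)|\le5\epsilon$ on $\mathcal D$. With $t_*=\epsilon^{1/6}$, define
$$F_t=u_t*\kappa_\Omega,\qquad G_t=g_t*\kappa_\Omega,\qquad Q=\frac{F_{t_*}-G_{t_*}}{it_*},\qquad D=\frac Q{G_0},\qquad r=\frac L\Omega\asymp L^{1/\nu}.$$
The meromorphic function $D$ will stand in for $\Delta$ on a disc of radius of order $r$.

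**Lemma 2.** *Let $0\le t\le L$. The functions $F_t,G_t,Q$ are entire, and they and their first derivatives are bounded by $C\Omega^2e^{2\Omega|\mathrm{Im}\,z|}$. On the real line, the differences $F_t-u_t$, $G_t-g_t$, $Q-\Delta g$ and their first derivatives are bounded by $CL^2(1+|x|)^4\epsilon^{1/6}$.*

*Proof.* Each of $F_t,G_t,Q$ has the form $v*\kappa_\Omega$ with $\|v\|_1\le C$. For $Q$ this holds because $|v|\le|\Delta|g$ and $E|\Delta(X)|\le C$. Fourier inversion gives the first claim.

Let $B=\epsilon^{-1/3}$. The Fourier transform of $u_t*\kappa_B-F_t$ is supported in $\Omega\le|\omega|\le2B$ and is bounded by $5\epsilon$. So this function and its derivative are at most $C\epsilon B^2=C\epsilon^{1/3}$. Since $|u_t'|+|u_t''|\le CL^2(1+|x|)^2$, the function $u_t*\kappa_B-u_t$ and its derivative are at most $CL^2(1+|x|)^2/B$. Thus
$$|F_t-u_t|+|F_t'-u_t'|\le CL^2(1+|x|)^2\epsilon^{1/3}.$$
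The same argument applies to $G_t-g_t$.

Dividing by $t_*$, we see that $Q$ is within the stated error of $g_{t_*}(e^{it_*\Delta}-1)/(it_*)$, also after one differentiation. The difference $(e^{it_*\Delta}-1)/(it_*)-\Delta$ is at most $t_*\Delta^2$, and its derivative is at most $t_*|\Delta\Delta'|$. Finally,
$$|\hat g_{t_*}-\hat g|\le\min\{t_*E|R|,\ 2Ke^{-|\omega/K|^a}\},$$
so $g_{t_*}-g$ and its derivative are at most $CL^2t_*$. □

**Lemma 3.** *For $0\le t\le L$, the entire function*
$$W_t=G_0^2(F_t'G_t-F_tG_t')-it(Q'G_0-QG_0')F_tG_t$$
*satisfies $|W_t(z)|\le e^{-L/7}$ for $|z|\le r/400$.*

*Proof.* The expression vanishes when $(F_t,G_t,G_0,Q)$ is replaced by $(u_t,g_t,g,\Delta g)$. By Lemma 2, therefore, $|W_t(x)|\le CL^9(1+|x|)^{16}\epsilon^{1/6}$ for real $x$.

The function $W_t(z)e^{8i\Omega z}(z+i)^{-16}$ is bounded and holomorphic in the upper half-plane, so it is bounded there by its supremum on the real line. The lower half-plane is symmetric. Hence
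$$|W_t(z)|\le CL^9(1+|z|)^{16}e^{-L/6+8\Omega|\mathrm{Im}\,z|}.$$
For $|z|\le r/400$ we have $8\Omega|z|\le L/50$, and $1/6-1/50>1/7$. □

The function $D$ may have poles at the zeros of $G_0$. The next lemma controls their effect at distance $s$ from the origin, using a frequency $t$ adapted to $s$.

**Lemma 4.** *There are constants $c_1,\theta>0$ with the following property. Let $8K\le s\le\theta r$, $A=\Omega s$ and $\eta=e^{-c_1r/s}$. Then $\eta\le1/100$. Moreover, there exist $t\in[A^{1-1/\gamma}/2,A^{1-1/\gamma}]$ and a finite union $\mathcal E$ of open discs, with diameters summing to at most $\eta s$, such that, writing $\Lambda=F_t'/F_t-G_t'/G_t$:*

1. *on $\{|z|\le2s\}\setminus\mathcal E$, we have $|G_0^2F_tG_t|\ge e^{-L/20}$ and $|\Lambda-itD'|\le e^{-L/11}$;*
2. *$F_tG_t$ has at most $CA$ zeros in $|z|\le s$, and the area integral of $|\Lambda|$ over this disc is at most $CAs$;*
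3. *in each connected component of $\mathcal E$ contained in $|z|\le s$, the functions $F_t$ and $G_t$ have equally many zeros, counted with multiplicity.*

*Proof.* In this proof the constants $C$ do not depend on $\theta$. Note that $1\le A\le\theta L$.

Let $\chi(z)=E[e^{izR}\,\mathbb I(|X|\le K)]$. Then $\chi(0)\ge3/4$. By Young's inequality and (A3), $\chi$ is entire and $|\chi(z)|\le K\exp(|Kz|^{\gamma/(\gamma-1)})$. Part 3 of Lemma 1, with radius $A^{1-1/\gamma}$ and $\eta=1/100$, gives a real $t$ in the stated interval with $|\chi(t)|\ge e^{-CA}$. Since $\chi(t)=\int_{-K}^Kg_t$, some $x_0\in[-K,K]$ satisfies
$$g(x_0)\ge|g_t(x_0)|=|u_t(x_0)|\ge e^{-CA}.$$

For small $\theta$ the right side exceeds $e^{-L/7}$, which dominates the errors in Lemma 2. So $|F_t|$, $|G_t|$ and $|G_0|$ are at least $e^{-CA}$ at $x_0$, and at most $e^{CA}$ on $|z-x_0|\le20s$. Lemma 1 now gives part 2.

Applied to the product, Lemma 1 also gives a set $\mathcal E$ outside which $|G_0^2F_tG_t|\ge\eta^{C_1A}=e^{-C_1c_1L}$ on $|z|\le 2s$. Take $c_1=1/(20C_1)$. Then decrease $\theta$ so that $\theta\le1/800$ and $e^{-c_1/\theta}\le1/100$. Since
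$$\Lambda-itD'=W_t/(G_0^2F_tG_t),$$
Lemma 3 completes part 1.

The boundary of a component in part 3 consists of finitely many arcs outside $\mathcal E$, of total length at most $\pi\eta s$. The integral of $D'$ over this boundary is zero, because $D$ is single-valued. By the argument principle, the two numbers of zeros differ by at most $se^{-L/11}<1$. □

**Proposition 1.** *Under (3.1), $d_k(\Delta)\le CL^{1/\gamma-k/\nu}$ for $k=1,2$.*

*Proof.* Let $s_l=2^l\cdot8K$ for $0\le l\le l^*$, where $\theta r/2<s_{l^*}\le\theta r$. Let $A_l,\eta_l,t_l,\mathcal E_l,\Lambda_l$ be given by Lemma 4, and put $\mathcal E_{l^*+1}=\emptyset$. Note that $t_l\ge1/2$ and $A_l/t_l\le2L^{1/\gamma}$.

The radii in $(s_l/2,s_l)$ whose circles about 0 avoid the closure of $\mathcal E_l\cup\mathcal E_{l+1}$ have measure at least $s_l/4$. By part 2 of Lemma 4, one such circle $\Gamma_l$ satisfies $\int_{\Gamma_l}|\Lambda_l||dz|\le CA_l$. For $x\in[-K,K]$, define
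$$H_l(x)=\frac1{2\pi i}\oint_{\Gamma_l}\frac{D'(z)}{z-x}\,dz.$$

On the largest circle, part 1 of Lemma 4 gives
$$|H_{l^*}^{(k-1)}|\le Cs_{l^*}^{-k}A_{l^*}/t_{l^*}+Ce^{-L/11}\le CL^{1/\gamma}r^{-k}.$$

For $l\ge1$, both $\Gamma_{l-1}$ and $\Gamma_l$ avoid $\mathcal E_l$. The zeros of $F_{t_l}$ and $G_{t_l}$ between these circles lie in components of $\mathcal E_l$. By part 3, they form at most $CA_l$ pairs $(\zeta,\zeta')$ with $|\zeta-\zeta'|\le\eta_ls_l$. Replace $D'$ by $\Lambda_l/(it_l)$ on both circles and apply the residue theorem:
$$H_l(x)-H_{l-1}(x)=\frac1{it_l}\sum_{(\zeta,\zeta')}\Big(\frac1{\zeta-x}-\frac1{\zeta'-x}\Big)+O(e^{-L/11}).$$
The remainder keeps its order after differentiation in $x$. All these zeros are at distance at least $s_l/8$ from $x$, so
$$|H_l^{(k-1)}-H_{l-1}^{(k-1)}|\le CL^{1/\gamma}\eta_ls_l^{-k}+Ce^{-L/11}.$$
The dyadic sum $\sum_l(r/s_l)^ke^{-c_1r/s_l}$ is bounded by a constant. Summing over $l$ gives
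$$\sup_{|x|\le K}|H_0^{(k-1)}(x)|\le CL^{1/\gamma}r^{-k},\qquad k=1,2.\tag{3.2}$$

It remains to compare $H_0$ with $\Delta'$. Pair the zeros of $F_{t_0}$ and $G_{t_0}$ inside $\Gamma_0$ in the same way. Let $x\in[-K,K]\setminus\mathcal E_0$ be at distance at least $\eta_0^{1/3}$ from all of them. The residue theorem gives
$$H_0(x)=\frac{\Lambda_0(x)}{it_0}+O(A_0\eta_0^{1/3}+e^{-L/11})=D'(x)+O(A_0\eta_0^{1/3}+e^{-L/11}).$$
At such a point $|G_0|^2\ge ce^{-L/20}$, while Lemma 2 gives $|Q'G_0-QG_0'-\Delta'G_0^2|\le CL^4e^{-L/6}$. Hence $|D'(x)-\Delta'(x)|\le e^{-L/11}$.

The excluded points have measure at most $CA_0\eta_0^{1/3}$, and on them $|H_0|+|\Delta'|\le CL$ by (3.2). Therefore
$$\int_{-K}^K|H_0-\Delta'|\le CL^2\eta_0^{1/3}+Ce^{-L/11}.$$
This is smaller than any power of $L$, since $\eta_0\le\exp(-cL^{1/\nu})$. Finally, $d_1(\Delta)\le\int_{-K}^K|\Delta'|$ and $d_2(\Delta)\le\int_{-K}^K|\Delta'-\mathrm{Re}\,H_0(0)|$, so (3.2) gives the result. □

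We can now state the selection property.

**Theorem 1.** *There are constants $C,N_0$ such that, if $N=n/\log p\ge N_0$, the following holds with probability at least $1-p^{-\sqrt N/8}$. For $k=1,2$ and every regular $j$:*

1. *if $j\notin M_k$, then $j\notin\widehat M_k$;*
2. *if $d_k(m_j)>C(\log N)^{1/\gamma-k/\nu}$, then $j\in\widehat M_k$.*

*Proof.* For large $N$ there are at most $\epsilon^{-7}$ triples $(\omega,t,\beta)$ in $\mathcal G\times\mathcal B_2$. By Hoeffding's inequality, all the averages defining the $S_{j,k}$ are within $\epsilon$ of their means, except with probability
$$4p\epsilon^{-7}e^{-n\epsilon^2/4}=4N^{7/4}p^{1-\sqrt N/4}\le p^{-\sqrt N/8}.$$
We work on the event where they are.

If $j\notin M_k$, then $m_j(x)=\beta_0x$ with $\beta_0$ within $\epsilon^2$ of some $\beta\in\mathcal B_k$. By (2.2), the means for this $\beta$ are at most $\epsilon+L\epsilon^2\sqrt K\le2\epsilon$. Thus $S_{j,k}\le3\epsilon$.

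Conversely, if $S_{j,k}\le3\epsilon$, then for some $\beta\in\mathcal B_k$ the means are at most $4\epsilon$ on $\mathcal G$. They are Lipschitz in $(\omega,t)$ with constant $C$, so (3.1) holds. Since $d_k(\Delta)=d_k(m_j)$ and $L=(\log N)/4$, Proposition 1 gives part 2. □

## Optimality among marginal rules

For the converse we build a scatterplot that has two explanations. From here on, the constants depend only on $a$ and $\gamma$, and we assume that $K$ exceeds a constant $K_0(a,\gamma)$.

We use the following fact (Gelfand and Shilov, 1968, Chapter IV, nontriviality of the spaces $S_\alpha^{1-\alpha}$). For every $b>1$ there is an entire function, not identically zero, whose modulus at $x+iv$ is at most $C\exp(-c|x|^b+C|v|^b)$. Let $f$ and $h$ be such functions for $b=\nu$ and $b=\gamma$, with unit norm in $L^2(\mathbb R)$.

For a small constant $\delta>0$, define $\Delta$ as follows.

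- If $k\gamma\le\nu$, let $\Delta(x)=\delta x^k$ and put $\varrho=\infty$.
- If $k\gamma>\nu$, let $\Delta(x)=\delta\varrho^{\nu/\gamma}\chi_0(x/\varrho)$, where $\varrho$ is large and $\chi_0$ is a fixed smooth function with compact support, equal to $x^k$ on $[-1,1]$. Then $d_k(\Delta)\ge\delta\varrho^{\nu/\gamma-k}/2$.

In both cases $\Delta$ obeys the bounds in (A1). Put
$$u(x,y)=f(x)h(y-\Delta(x)),\qquad q_1=|u|^2.$$
Then $q_1$ is the density of $(X,\Delta(X)+R)$, where $X$ and $R$ are independent with densities $|f|^2$ and $|h|^2$.

**Lemma 5.** *The characteristic function of $|f|^2$ is bounded by $Ce^{-c|\omega|^a}$. There is a density $q_0(x,y)$, with the same $y$-marginal as $q_1$, under which*
$$EX^2\le C,\qquad Ee^{c|Y|^\gamma}\le C,\qquad E|E(e^{i\omega X}|Y)|\le Ce^{-c|\omega|^a}.\tag{3.3}$$
*If $k\gamma\le\nu$, then $q_0=q_1$. If $k\gamma>\nu$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(q_1,q_0)\le e^{-c\varrho^\nu}$ for large $\varrho$.*

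*Proof.* Continue $\Delta$ as a monomial from $[-\varrho,\varrho]$ to the square $|\mathrm{Re}\,z|,|\mathrm{Im}\,z|\le\varrho$. On this square, and on the whole real line,
$$|\Delta(z)|^\gamma\le C\delta^\gamma(1+|z|^\nu).$$
This gives $Ee^{c|Y|^\gamma}\le C$ under $q_1$. For small $\delta$ it also gives, on the square,
$$\|u(x+iv,\cdot)\|_{L^2(dy)}\le C\exp(-c|x|^\nu+C|v|^\nu).$$

Let $U(\omega)=\|\hat u(\omega,\cdot)\|_{L^2(dy)}$, with the transform taken in $x$, and let $B=\varrho^{\nu-1}$. Move the segment $[-\varrho,\varrho]$ of the integral to height $v\,\mathrm{sign}(\omega)$, where $v=c_2\min(|\omega|,B)^{1/(\nu-1)}$ and $c_2$ is small. The shifted segment contributes at most $Ce^{-|\omega|v+Cv^\nu}$ to $U(\omega)$. The vertical sides and the real tails contribute at most $Ce^{-c\varrho^\nu}$. Since $\varrho^\nu=B^a$,
$$U(\omega)\le C\exp\{-c\min(|\omega|,B)^a\}.\tag{3.4}$$

Suppose that a function $w(x,y)$ satisfies $\|\hat w(\omega,\cdot)\|_{L^2(dy)}\le Ce^{-c|\omega|^a}$. The transform of $|w|^2$ is a convolution, so the Cauchy–Schwarz inequality in $y$ gives
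$$\int\Big|\int e^{i\omega x}|w|^2dx\Big|dy\le C\int e^{-c|\omega'|^a-c|\omega'-\omega|^a}d\omega'\le Ce^{-c|\omega|^a}.\tag{3.5}$$
Taking $w=u$ with $\Delta=0$ and $\varrho=\infty$ proves the claim on $|f|^2$. Taking $w=u$ when $k\gamma\le\nu$ settles that case.

Now let $k\gamma>\nu$, and put $w=u*\kappa_B$, with the convolution taken in $x$. Its transform vanishes for $|\omega|>2B$, so (3.4) shows that (3.5) applies. Also $\|xw\|_2\le\|xu\|_2+C/B\le C$.

We have $\int\omega^2U^2=2\pi\|\partial_xu\|_2^2\le C\varrho^2$. Use this bound for $|\omega|>e^{cB^a}$, and (3.4) for $B<|\omega|\le e^{cB^a}$. It follows that $\|u-w\|_2\le\eta$, where $\eta=e^{-c\varrho^\nu}$ with a smaller $c$.

Let $\pi(y)=\int|u|^2dx$ and $\pi_w(y)=\int|w|^2dx$. By Plancherel's identity, $\pi_w\le\pi$. Define
$$q_0=(1-\eta)|w|^2+|f(x)|^2\{\pi(y)-(1-\eta)\pi_w(y)\}.$$
This is a density with $y$-marginal $\pi$, and it satisfies (3.3). Moreover, $\|q_1-q_0\|_1\le6\eta$ and $q_1/q_0\le C/\{\eta\pi(y)\}$. Since $\pi$ has a bounded second moment, $\int\pi\log_+^2(1/\pi)\le C\int\sqrt\pi\le C$. The inequality $x\log x\le(x-1)(1+\log x)$ for $x\ge1$, followed by Cauchy–Schwarz, gives
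$$\mathrm{KL}(q_1,q_0)\le\int(q_1-q_0)_+\Big(1+\log_+\frac{q_1}{q_0}\Big)\le C\sqrt\eta\,\log\frac1\eta.\qquad\square$$

**Theorem 2.** *Let $k\in\{1,2\}$ and $K\ge K_0$.*

1. *If $k\gamma\le\nu$, there are two models with the same law of $(X_1,Y)$ in which covariate 1 is regular, with $m_1(x)=\delta x^k$ in one and $m_1=0$ in the other.*
2. *If $k\gamma>\nu$, there is $c>0$ such that the following holds for all $n$ and all $p\ge400$. Suppose that a marginal rule selects a regular covariate with probability at least $1/2$ whenever $d_k(m_j)\ge c\{\log(e+N)\}^{1/\gamma-k/\nu}$. Then in some model, with probability at least $1/8$, it selects at least $\lfloor\sqrt p/20\rfloor$ regular covariates with $m_j=0$.*

*Proof.* In the first model, $(X_1,Y)$ has density $q_1$ and is independent of $\boldsymbol X_{-1}\sim N(0,I_{p-1})$. In the second, $Y=X_p$ has density $\pi$, and $X_1,\dots,X_{p-1}$ are conditionally independent given $X_p$, each with density $q_0(\cdot|X_p)$. By Lemma 5, covariate 1 is regular in the first model with $m_1=\Delta$. Every $j<p$ is regular in the second with $m_j=0$. This proves part 1.

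For part 2, take $\varrho^\nu=C\log(e+N)$, with $C$ so large that $n\,\mathrm{KL}(q_1,q_0)\le(\log p)/96$. The vector of responses has the same law in both models. Given this vector, let $\alpha_1,\alpha_0$ be the probabilities of selecting covariate 1 in the two models, and let $J$ be the divergence between the two conditional laws of the first column.

Since $E\alpha_1\ge1/2$, we have $P(\alpha_1\ge1/4)\ge1/3$. Since $EJ\le(\log p)/96$, we have $P\{J\le(\log p)/8\}\ge11/12$. Both events thus hold with probability at least $1/4$. On them, the data processing inequality $\alpha_1\log(1/\alpha_0)\le J+\log2$ gives $\alpha_0\ge1/(16\sqrt p)$.

In the second model, the number of selected $j<p$ is conditionally binomial with parameters $p-1$ and $\alpha_0$. It reaches the integer part of its mean with probability at least $1/2$. □

**Corollary 1.** *Let $k\in\{1,2\}$, $K\ge K_0$ and $p\to\infty$. The following statements are equivalent.*

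1. *For every $d>0$, some marginal rule classifies all the regular covariates correctly with probability tending to 1, uniformly over the models with $\min_{j\in M_k}d_k(m_j)\ge d$.*
2. *$k\gamma>\nu$ and $\log p=o(n)$.*

*Proof.* Theorem 1 gives sufficiency. Part 1 of Theorem 2 excludes $k\gamma\le\nu$. If $N$ is bounded along a subsequence, part 2 applies there with a fixed signal size. □

## Marginal vs joint procedures

We finally show that using the covariates jointly does not help, and that restricting to Gaussian designs does not help either. The second claim needs its own construction. Let $\phi$ be the standard normal density.

**Lemma 6.** *Let $X,Z$ be jointly standard normal with correlation $2^{-1/2}$. For large $\lambda$, put*
$$\Delta_\lambda(x)=\frac\lambda{160}\{\sin(x/\lambda)+\cos(x/\lambda)-1\}.$$
*There is a variable $Y\in[-2\lambda,2\lambda]$, independent of $X$ given $Z$, whose density given $X=x$ is $\phi(y-\Delta_\lambda(x))\{1+O(e^{-\lambda^2/4})\}$, uniformly in $x$ and $|y|\le2\lambda$.*

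*Proof.* Put $V=\sqrt2Z$, so that $V$ given $X=x$ is $N(x,1)$. Define the real function
$$w(v,y)=\int_{-\lambda}^\lambda\phi(y-\Delta_\lambda(v+it))\phi(t)\,dt.$$
Fix $|y|\le2\lambda$ and write $\phi(y-\Delta_\lambda(z))=\phi(y)e^{b(z)}$, with $b=y\Delta_\lambda-\Delta_\lambda^2/2$. On $|\mathrm{Im}\,z|\le2\lambda$ we have $|\Delta_\lambda|\le9\lambda/160$ and $|b|\le\lambda^2/8$. By Cauchy's estimates, $|b'|\le\lambda/8$ and $|b''|\le1/4$ on $|\mathrm{Im}\,z|\le\lambda$.

We first show that $w>0$. With $\Phi(z)=b(z)+(z-v)^2/2$,
$$\frac{w(v,y)}{\phi(y)}=\frac1{i\sqrt{2\pi}}\int_{v-i\lambda}^{v+i\lambda}e^{\Phi(z)}dz.$$
The derivative $\Phi'$ has a real zero $x_*$ with $|x_*-v|\le\lambda/8$. Move the segment so that it passes through $x_*$. There $|\Phi(x_*+it)-\Phi(x_*)+t^2/2|\le t^2/8$, and $\int(e^{t^2/8}-1)\phi(t)dt<1/6$. So the new segment contributes at least $e^{\Phi(x_*)}/2\ge e^{-\lambda^2/8}/2$. The two horizontal sides contribute at most $\lambda e^{-\lambda^2/3}$ in modulus. Hence $w>0$.

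Next, $\int_{\mathbb R}\phi(y-\zeta)dy=1$ for every complex $\zeta$. When $|\zeta|\le\lambda/2$, the range $|y|>2\lambda$ contributes $O(e^{-\lambda^2})$. Thus $\int_{-2\lambda}^{2\lambda}w(v,y)dy=1+O(e^{-\lambda^2/2})$. Given $(X,Z)$, draw $Y$ from the density proportional to $w(V,\cdot)$ on $[-2\lambda,2\lambda]$.

Finally,
$$E\{w(V,y)|X=x\}=\iint_{|t|\le\lambda}\phi(y-\Delta_\lambda(x+s+it))\phi(s)\phi(t)\,ds\,dt.$$
By the mean value property, the disc $s^2+t^2\le\lambda^2$ contributes $\phi(y-\Delta_\lambda(x))(1-e^{-\lambda^2/2})$. The rest contributes at most $\phi(y-\Delta_\lambda(x))e^{\lambda^2/4-\lambda^2/2}$ in modulus. □

**Theorem 3.** *Let $k\in\{1,2\}$ and $K\ge K_0$, and let $n$ be large. For any procedure based on the whole sample, there are two models in which covariate 1 is regular, one with $m_1=0$ and one with*
$$d_k(m_1)\ge c\min\{1,(\log n)^{1/\gamma-k/\nu}\},$$
*whose probabilities of a wrong decision on covariate 1 sum to at least $1-C(1/n+n/\sqrt p)$. If $a=2$ and $\gamma\ge2$, both designs can be taken Gaussian, with covariance eigenvalues in $[1/4,2]$.*

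*Proof.* We use a bivariate law $P_1$ that carries the signal, and a way of generating $(X_1,Y)$ from a standard normal $Z$ so that $X_1$ and $Y$ are independent given $Z$. The resulting law $P_0$ will be within $C/n^2$ of $P_1$ in total variation.

In general, let $P_1=q_1$, with $\varrho^\nu=C\log n$ when $k\gamma>\nu$. For $P_0$, let $Y$ be the increasing transform of $Z$ that has density $\pi$, and draw $X_1$ from $q_0(\cdot|Y)$. Lemma 5 and Pinsker's inequality give the required closeness.

In the Gaussian case, take $P_0$ from Lemma 6 with $\lambda^2=8\log n$. For $P_1$, take $Y=\Delta_\lambda(X_1)+R$, with $R$ an independent standard normal conditioned on $|R|\le\lambda$. In both laws the remainder $R_1$ satisfies $|R_1|\le2\lambda$ and $Ee^{R_1^2/8}\le C$, because $|\Delta_\lambda(x)|\le|x|$. Multiply both responses by $\sigma=\lambda^{2/\gamma-1}\le1$. Then $|\sigma R_1|^\gamma\le2^{\gamma-2}R_1^2$, so (A3) holds, and $d_k(\sigma\Delta_\lambda)\ge c\lambda^{2/\gamma-k}$.

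Now let $q=p-1$ and $\boldsymbol X_{-1}\sim N(0,I_q)$. In the model with signal, $(X_1,Y)\sim P_1$ is independent of $\boldsymbol X_{-1}$. For each unit vector $\vartheta$, define a null model by generating $(X_1,Y)$ from $Z=\vartheta^T\boldsymbol X_{-1}$. In it, covariate 1 is regular with $m_1=0$. In the Gaussian case the covariance eigenvalues are $1$ and $1\pm2^{-1/2}$.

We may assume $q\ge4n^2$, since otherwise the bound is trivial. Draw $\vartheta$ uniformly on the sphere. Let $\mathbb X$ be the $n\times q$ matrix of the other covariates and put $\Xi=\mathbb X\mathbb X^T/q$. Given $\mathbb X$, the vector $\mathbb X\vartheta$ has the law of $\Xi^{1/2}\sqrt q\,(\vartheta_1,\dots,\vartheta_n)^T$. By Diaconis and Freedman (1987), $\sqrt q\,(\vartheta_1,\dots,\vartheta_n)$ is within $2(n+3)/(q-n-3)$ of $N(0,I_n)$ in total variation. Bartlett's decomposition and Jensen's inequality give
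$$E\,\mathrm{KL}\{N(0,\Xi),N(0,I_n)\}=-\frac12E\log\det\Xi\le\frac12\sum_{l=0}^{n-1}\log\frac q{q-l-2}\le\frac{Cn^2}q.$$
By Pinsker's inequality, replacing $\mathbb X\vartheta$ by a standard normal vector independent of $\mathbb X$ changes the joint law by at most $Cn/\sqrt p$.

After this replacement, the pairs $(X_{i1},Y_i)$ form a sample from $P_0$ independent of $\mathbb X$. Replacing $P_0$ by $P_1$ costs a further $C/n$. So the mixture of the null models is within $C(1/n+n/\sqrt p)$ of the model with signal, and the stated bound holds for some $\vartheta$. □

**Remark.** If $\log p\le n^{1-c}$, then $\log N\asymp\log n$. If also $p/n^2\to\infty$, Theorems 1 and 3 match. The polynomially small signals allowed by the methods of Chapter 1 are therefore out of reach without further structure, such as sparsity or a known design.

# Chapter 4. Examples

The table gives the order of the smallest signal detectable by a marginal rule, with $\ell=\log(n/\log p)$. The value $\nu=4$ covers covariates that contain independent noise with density proportional to $e^{-x^4}$.

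| Design | Response | Variable selection | Structure discovery |
|---|---|---|---|
| $\nu=2$ | $\gamma=2$ | impossible | $\ell^{-1/2}$ |
| $\nu=2$ | $\gamma=4$ | $\ell^{-1/4}$ | $\ell^{-3/4}$ |
| $\nu=4$ | $\gamma=4$ | impossible | $\ell^{-1/4}$ |
| $\nu=4$ | $\gamma=2$ | impossible | impossible |

The last row lies exactly on the threshold $2\gamma=\nu$, and there the obstruction is explicit. With $f(z)\propto e^{-z^4/2}$ and $h(z)\propto e^{-z^2/2}$, Lemma 5 gives
$$q_1(x,y)\propto\exp\{-x^4-(y-\delta x^2)^2\}.$$
This is a quadratic regression with Gaussian error. It is also the scatterplot of an irrelevant covariate in a design of the same smoothness class.

# Chapter 5. Conclusions

Marginal structure discovery, as envisaged by Milito (2019), is possible under strong unknown dependence and without sparsity, provided that the marginal law is used in place of the marginal mean. We have found the exact condition for it, the exact range of dimensions and the exact order of the detectable signal. The same results hold for variable selection, under the stricter condition $\gamma>\nu$.

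The results have three limitations. Condition (A2) includes the Gaussian designs of Milito's simulations, but excludes the compactly supported designs assumed in the theory of that thesis. Nothing is claimed for a covariate that itself enters through an interaction. Finally, the procedure needs $a$ and $K$, its constants are far from optimal, and we have not studied it numerically.
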